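# Mechanism Diversity Makes Interacting Factors Learnable from Polynomially Many Unpaired Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism diversity identifies the factors of a conditional generator $x=g(z,u)$ when its conditional laws are known exactly. We prove that uniform versions of the same assumptions also remove the curse of dimensionality. For a nonparametric class of smooth generators with $d$ factors, a number of unpaired samples polynomial in $d$ and $\log(1/\varepsilon)$ suffices. Every model in the class that fits these samples recovers the generator and its factors to accuracy $\varepsilon$ at *every* combination of factor values. The latent coordinates may be dependent, the data need only cover pairs of factors, and the generator may contain interactions of order $d$. When the generator and its tangent spaces have $s\ge9$ derivatives, the minimax error from $n$ samples is $n^{-s/2}$, up to logarithms, for every $d\ge2$. Without mechanism diversity, uniform recovery takes exponentially many samples, however the latent distribution varies.

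## 1 Introduction

How much data does it take to learn a *factored* generative model? Identifiability theorems compare exact distributions. A learner sees finitely many points, and almost all of the exponentially many combinations of $d$ factors are missing from them. Factored representations are wanted largely because they promise to handle those combinations. Identifiability alone does not deliver this.

Fu et al. [1] introduced *Generating Mechanism Diversity* (GMD), in which a condition $u$ changes the generator, and proved that it identifies factors from unpaired conditional laws. We show that GMD also delivers sample efficiency and compositional generalization. There are three results. ***(i) Learnability.*** Polynomially many samples, covering only pairs of factors, determine the model on the whole latent cube (Theorem 1 and Corollary 1). ***(ii) Necessity.*** Pairs must be covered, and without diversity the sample size is exponential in $d$ (Proposition 2). ***(iii) Optimal rate.*** The minimax exponent is that of a two-dimensional problem, whatever the number of factors. We also find the sharp dependence on bounded noise (Theorem 2).

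## 2 Background and Related Work

**From identifiability to learnability.** Auxiliary-variable nonlinear ICA fixes the decoder and varies the latent law [2, 3]. In [1], the generators $g_u$ are embeddings with $\partial_ig_u=a_{ui}\,\partial_ig_0$. Different factors have different gain profiles $(a_{ui})_u$, and the tangent space determines the latent point. Any observationally equivalent model with shared directions then has the same factors. That theorem uses exact laws, noiseless data, and a latent density that is positive on the entire product domain.

**Three related lines of work.**

**(1) Finite-sample representation learning.** Lyu and Fu [4] bound the error of contrastive nonlinear ICA through the complexity and approximation error of a network class. Jiang [5] treats parametric encoders, and Lee et al. [6] treat linear mixing. Our generators are nonparametric, and their small complexity follows from the identifiability assumption itself.

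**(2) Compositional generalization.** Additive decoders [7], and additive decoders with a polynomial interaction term of degree at most two [8], extrapolate to unseen combinations of latent values. These are population results, which allow vector-valued factors and need only one condition. Šola et al. [9] extrapolate interactions among observed covariates. We use scalar factors and at least two conditions, but allow interactions of every order and give finite-sample bounds.

**(3) Geometry and nonparametric estimation.** A GMD family is a *conjugate net* together with its *Combescure transforms*. The equations of such nets, and their determination by data on coordinate planes, are classical [10, 11]. Proposition 1 restates this theory, and Lemma 1 is its uniqueness argument with explicit constants. Our task is to recover the net from unlabeled, unpaired points, with the coordinate planes unknown. For general $C^{s+1}$ manifolds, tangent spaces have minimax rate $n^{-s/d}$ up to logarithms [12]. Stone [13] lowers the effective dimension in regression by assuming low-order interactions among observed inputs. We also use the Occam argument [14] and the analysis of random least squares by matrix concentration [15, 16].

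## 3 When Is a Factored Model Learnable?

Section 3.1 describes the structure that diversity imposes on a generator. Section 3.2 turns it into a learning guarantee. Section 3.3 shows what fails without the assumptions.

### 3.1 The Pairwise Structure of GMD

Let $d\ge2$, $Q=[0,1]^d$ and $Q^+=[-1,2]^d$. A *family* $g$ consists of maps $g_u:Q^+\to\mathbb R^D$ for $u=0,\dots,m$. Write $T_i=\partial_ig_0$, and let $\Pi(z)$ be the orthogonal projector onto the span of $T_1(z),\dots,T_d(z)$.

**Assumption 1 (Uniform GMD).** For an integer $s\ge4$ and some $L\ge2$, each $g_u$ is $C^s$ and the following hold on $Q^+$.

- **(G1)** $|\partial^\alpha g_u|\le L^{|\alpha|+1}$ for $|\alpha|\le s$, and $|g_u(z)-g_u(z')|\ge|z-z'|/L$.
- **(G2)** $\partial_ig_u=a_{ui}(z)T_i$, and $\max_u|a_{ui}-a_{uj}|\ge1/L$ for $i\ne j$.
- **(G3)** $\|\Pi(z)-\Pi(z')\|\ge|z-z'|/L$.

**Proposition 1 (Darboux equations; classical).** *Let $g$ be a $C^3$ family of immersions of a box with $\partial_ig_u=a_{ui}T_i$. Suppose the profiles $(a_{ui})_u$ are pairwise distinct at every point. Then there are unique $C^1$ functions $\gamma_{ij}$ such that, for distinct indices,*

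$$
\begin{aligned}
\partial_jT_i&=\gamma_{ij}T_i+\gamma_{ji}T_j,\qquad \partial_ja_{ui}=\gamma_{ij}(a_{uj}-a_{ui}),\\
\partial_k\gamma_{ij}&=\gamma_{ij}\gamma_{jk}+\gamma_{ik}\gamma_{kj}-\gamma_{ij}\gamma_{ik}.
\end{aligned}\tag{1}
$$

Let $\mathcal G=\mathcal G(s,L,b)$ be the class of families that satisfy Assumption 1 with $|\gamma_{ij}|\le b$. The value $b=0$ gives additive generators. By (G1), the value $b=L^4$ is no restriction.

Let $\mathcal G^\infty(B)$ be the class of smooth families that satisfy Assumption 1 with $L=B$, except that the derivative bound is replaced by
$$|\partial^\alpha g_u|\le B^{|\alpha|+1}(|\alpha|!)^2\qquad\text{for all }\alpha.$$
This bound admits bump functions as well as analytic ones, so analytic continuation is not available.

Although (1) describes a generator through pairs of factors, the generator can be far from any sum of pairwise terms.

**Example 1 (Interactions of order $d$).** For $m=1$, $D=2d+1$ and some $B=\mathrm{poly}(d)$, the class $\mathcal G^\infty(B)$ contains a family with an output coordinate that is within $0.01$ of $\prod_i\cos\pi z_i$. At the corners of $Q$ this product is the parity function. Hence no sum of functions that each omit a variable is uniformly closer than $0.99$ to that output. Appendix C.6 gives the construction.

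### 3.2 Learnability through Mechanism Diversity

For each $u$, draw $z_{u,1},\dots,z_{u,n}$ from a law $P_u$ on $Q$, with all draws independent. The learner sees the labels $u$ and points $x_{u,t}$ with $|x_{u,t}-g_u(z_{u,t})|\le\sigma$. The noise may be adversarial. The setting of [1] has $P_u$ independent of $u$, which we allow but do not require.

**Definition 1.** A family $\hat g$ *fits* the data if $\operatorname{dist}(x_{u,t},\hat g_u(Q))\le\sigma$ for all $u,t$. A map $H:Q\to Q^+$ is *componentwise* if, for some permutation $\pi$, each $H_i$ is a $C^3$ function of $z_{\pi(i)}$ alone with nonvanishing derivative.

The true family always fits. To state the coverage condition, fix $\rho\in(0,1/2]$. For $z^\circ\in Q$, $i\ne j$ and any $k$, define the *slab*
$$S_{ijk}(z^\circ)=\{z\in Q:\ z_l=z_l^\circ\text{ for }l\notin\{i,j,k\},\ \ |z_k-z^\circ_k|\le\rho\text{ if }k\notin\{i,j\}\}.$$
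In a slab two factors vary freely and at most one other moves slightly. Write $\mathrm{vol}$ for its two- or three-dimensional Lebesgue measure.

**Assumption 2 (Pairwise coverage).** There is a probability law $\nu$ on $Q$ such that, for all $u$, all $i\neq j$, all $k$ and all Borel sets $A$,
$$P_u(A)\ge\rho\int\mathrm{vol}\big(A\cap S_{ijk}(z^\circ)\big)\,\nu(dz^\circ).$$

**Theorem 1 (Learnability under GMD).** *There is an absolute constant $C$ with the following property. Let $g\in\mathcal G(s,L,b)$, let Assumption 2 hold, and let $\varepsilon,\beta\in(0,1)$. Put $K_0=(dDmsL/\rho)^C$ and $\Lambda=e^{9bd}/\varepsilon$. Suppose*
$$n\ge K_0\,\Lambda^{144/s}\log(e/\beta),\qquad\sigma\le\Lambda^{-12}/K_0.$$
*Then, with probability at least $1-\beta$, every $\hat g\in\mathcal G(s,L,b)$ that fits the data admits a componentwise $H$ with*
$$\max_u\ \sup_{z\in Q}\,|\hat g_u(H(z))-g_u(z)|\le\varepsilon.\tag{2}$$

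The map $H$ is shared by all conditions. Given any point $x=g_u(z)$ with $z\in Q$, encode it by a minimizer $\hat z$ of $|\hat g_u(\cdot)-x|$. Then (2) and (G1) give $|\hat z-H(z)|\le2L\varepsilon$. So the factors are recovered even far outside the training support.

**Corollary 1 (Polynomial sample complexity).**

*(a) For the class $\mathcal G^\infty(B)$ and $\sigma=0$, the conclusion of Theorem 1 holds as soon as*
$$n\ge\big(dDmB\,\rho^{-1}\log(e/\varepsilon)\big)^{C}\log(e/\beta),$$
*where $C$ is absolute.*

*(b) For fixed $s\ge4$ and $b=O(d^{-1}\log d)$, the required $n$ and $1/\sigma$ are both polynomial in $d,D,m,L,1/\rho,1/\varepsilon$.*

**Scope of the assumptions.** Assumption 1 is a quantitative form of the hypotheses of [1], imposed here on the candidate too. Two conditions can suffice.

Assumption 2 holds for a common prior whose conditional densities of at most three coordinates, given the rest, are at least $\rho$: take $\nu$ to be the prior. It also holds, with $\rho=d^{-3}$, for the equal mixture of the uniform laws on the slabs through one prototype. In that case no training point differs substantially from the prototype in more than two factors. Yet (2) controls the points at which all $d$ factors differ.

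**Proof sketch.** By (1), a generator is stably determined by its restrictions to the coordinate squares through one point. The class therefore has small metric entropy, so a fitted model passes close to most future samples. Coverage supplies a base point whose slabs are almost entirely close to the fitted manifolds, and polynomial approximation fills the gaps. On these slabs, tangent spaces align the conditions and gain profiles separate the factors. A second use of (1) extends the agreement to $Q$. Appendices C.2 and C.3 contain the proof.

### 3.3 Necessity of Coverage and Diversity

**Proposition 2.** *Let $D\ge2d$.*

*(a) Let $L$ be sufficiently large in terms of $d$ and $s$. Suppose every $P_u$ gives zero mass to $\{(z_1,z_2)\in O\}$ for a nonempty open $O\subset(0,1)^2$. Then two families in $\mathcal G(s,L,L^4)$ have identical conditional laws, while for some $\varepsilon>0$ no member of the class satisfies (2) for both.*

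*(b) There are absolute constants $c,C>0$ such that the following holds. Enlarge $\mathcal G^\infty(Cd)$ by deleting the lower bound in (G2). Fix any latent laws $P_u$, known to the learner, and let $\sigma=0$. If an estimator with values in this class achieves (2) with $\varepsilon=cd^{-6}$ and probability above $3/4$ for every member, then $n>2^{d-1}/(m+1)$.*

The hard instances in (b) have a decoder that does not depend on $u$. Thus no amount of variation in the latent distribution can replace mechanism diversity in Corollary 1(a).

## 4 The Optimal Rate of Factor Recovery

Theorem 1 controls the dependence on $d$, but its exponents are crude. We now find the sharp exponents for fixed $d$.

Let $\mathcal G^*$ consist of the families in $\mathcal G(s,L,L^4)$ for which $\Pi$ is also $C^s$, with $\|\partial^\alpha\Pi\|\le L^{|\alpha|+1}$ for $|\alpha|\le s$. Their images are $C^{s+1}$ manifolds. Define
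$$\mathrm{err}(\hat g,g)=\inf_{H\text{ componentwise}}\ \max_u\|\hat g_u\circ H-g_u\|_{L^2(Q)}.$$

**Theorem 2 (The effective dimension is two).** *Let $s\ge9$, $n\ge2$ and $\sigma\le1$. Consider instances with $g\in\mathcal G^*$ in which each $P_u$ has a density between $1/L$ and $L$. The constants below depend only on $d,D,m,s,L$.*

*(i) With probability at least $1-2/n$, every $\hat g\in\mathcal G^*$ that fits the data satisfies*
$$\mathrm{err}(\hat g,g)\le C\Big[\Big(\frac{\log n}{n}\Big)^{s/2}+\sigma^{s/(s+1)}\Big].$$

*(ii) Let $D\ge2d$ and let $L$ be sufficiently large in terms of $d$ and $s$. For every estimator with values in $\mathcal G^*$ there is an instance on which, with probability at least $1/2$,*
$$\mathrm{err}(\hat g,g)\ge c\big[n^{-s/2}+\sigma^{s/(s+1)}\big].$$

The lower bound $n^{-s/2}$ already holds for a known uniform prior. The lower bound on the noise term uses priors that vary slightly with $u$.

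**Proof sketch.** Samples reveal only the component $N$ of the error that is normal to the true manifolds. Linearizing (G2) shows that $N$ and its first derivatives control the whole error. It also expresses $\partial_i\partial_j\partial_kN$ through lower mixed derivatives, so on small cubes $N$ is nearly a sum of bivariate functions. Such sums can be sampled at resolution $\sqrt{\log n/n}$. The lower bound uses an explicit GMD family that contains an arbitrary function of two variables. Appendices C.4 and C.5 contain the proof.

## 5 Conclusion

The assumptions that make a GMD model identifiable also reduce it to two-dimensional data. This gives polynomial sample complexity, extrapolation from pairs to all combinations, and a minimax exponent independent of the number of factors. It also shows how strong a restriction shared response directions are.

**Limitations and future work.** The results are statistical: we give no efficient algorithm for finding a fitting model, and no guarantee for the contrastive objective of [1]. For strong interactions, Theorem 1 tolerates only noise that is exponentially small in $d$. The constants of Theorem 2 are not claimed to be polynomial in $d$. Consistency under non-vanishing random noise and vector-valued factors are not treated.

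# Appendix

**Roadmap.** Appendix A fixes notation and lists standard tools. Appendix B states the four lemmas behind Theorem 1. Appendix C contains all proofs.

## A Notation

Hats and tildes mark objects belonging to $\hat g$ and $\tilde g$. The standard basis vectors are $\mathbf e_k$. The square $Q_{ij}(z^\circ)$ is $\{z\in Q:z_l=z_l^\circ\text{ for }l\ne i,j\}$, and $\Sigma(z^\circ)$ is the union of these squares.

In Appendices B, C.2 and C.3, $K$ denotes a quantity of the form $(dDmsL/\rho)^C$, with an absolute $C$ that may change from line to line. A hypothesis such as $h\le1/K$ means that this holds for a suitable $K$. In Appendices C.4 and C.5, $\lesssim$ hides constants depending on $d,D,m,s,L$.

We use four standard facts.

- **(T1) Interpolation [17].** On a unit cube, $\|f\|_{W^{k,p}}\le C\|f\|_p^{1-k/l}\|f\|_{W^{l,p}}^{k/l}$ for $0<k<l$ and $p\in\{2,\infty\}$. The constant depends on $l$ and the dimension.
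- **(T2) Markov's inequality.** A polynomial of degree at most $s$ on an interval of length $h$ satisfies $\max|f'|\le(2s^2/h)\max|f|$.
- **(T3) Matrix Chernoff bound [15].** If $Y_t$ are independent positive semidefinite $M\times M$ matrices with $\|Y_t\|\le r$ and $\sum_t\mathbb EY_t=I$, then $\Pr(\|\sum_tY_t-I\|>1/2)\le2Me^{-1/(10r)}$.
- **(T4) Sobolev–Poincaré inequality.** On a square of side $h$, $\sup|f-\operatorname{mean}f|^2\le C\operatorname{mean}(h^2|Df|^2+h^4|D^2f|^2)$.

## B Formal Statements

Throughout, $g,\hat g\in\mathcal G(s,L,b)$.

**Lemma 1 (Stable extension).** *Let $\tilde g$ satisfy the hypotheses of Proposition 1 on $Q$. Suppose each $\tilde g_u-g_u$, restricted to each $Q_{ij}(z^\circ)$, has $C^2$ norm at most $\eta\le e^{-8bd}/K$. Then $|\tilde g_u-g_u|\le Ke^{8bd}\eta$ on $Q$.*

**Lemma 2 (Entropy).** *Let $0<\delta\le e^{-8bd}/K$ and $0<h\le\delta^{2/s}/K$. Then $\mathcal G$ has a partition into at most $\exp(Kh^{-3})$ parts, such that two families in one part differ by at most $Ke^{8bd}\delta$ on $Q$.*

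**Lemma 3 (Filling gaps).** *Fix $u$, a slab $S$, and positive $h,\delta_1\le1/K$. Call $z\in S$ good if $\operatorname{dist}(g_u(z),\hat g_u(Q))\le\delta_1$. Suppose the other points have volume less than $(h/(12s^2))^3$. Then every $z\in S$ has some $y\in[-\frac12,\frac32]^d$ with $|g_u(z)-\hat g_u(y)|\le K\delta_1+(Kh)^s$.*

**Lemma 4 (Stable identification on squares).** *Let $0<\delta_2\le1/K$. Suppose that for every $u$ and every $z$ in a slab $S_{ijk}(z^\circ)$ there is $y_u(z)\in[-\frac12,\frac32]^d$ with $|g_u(z)-\hat g_u(y_u(z))|\le\delta_2$. Then there is a componentwise $H:Q\to[-\frac34,\frac74]^d$ with $\|H\|_{C^3}\le K$ such that each $\hat g_u\circ H-g_u$, restricted to each $Q_{ij}(z^\circ)$, has $C^2$ norm at most $K\delta_2^{1/12}$.*

## C Proofs

### C.1 Proof of Proposition 1

Expanding $\partial_j(a_{ui}T_i)=\partial_i(a_{uj}T_j)$ gives
$$(a_{ui}-a_{uj})\,\partial_jT_i=(\partial_ia_{uj})T_j-(\partial_ja_{ui})T_i.$$
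Choosing $u$ with $a_{ui}\ne a_{uj}$ yields the first equation of (1). Its coefficients are unique and $C^1$ because $T_i,T_j$ are independent. Comparing coefficients of $T_i$ for arbitrary $u$ yields the second equation.

For the third, compute the coefficient of $T_i$ in $\partial_i\partial_j\partial_kg_0$ twice. From $\partial_k(\partial_jT_i)$ it is $\partial_k\gamma_{ij}+\gamma_{ij}\gamma_{ik}$. From $\partial_i(\partial_kT_j)$ it is $\gamma_{jk}\gamma_{ij}+\gamma_{kj}\gamma_{ik}$. ∎

### C.2 Proofs of the Lemmas

**Proof of Lemma 1.** On $Q_{ij}(z^\circ)$, the quantities $T_i$, $a_{ui}$ and $\gamma_{ij}$ are obtained from derivatives of order at most two along the square, by solving linear systems with condition number at most $K$. They therefore differ there from their counterparts for $\tilde g$ by at most $K\eta$. Put
$$\Delta(t)=\max_{i\ne j}\ \sup\{|\gamma_{ij}-\tilde\gamma_{ij}|(z):z\in Q,\ |z-z^\circ|_1\le t\},\qquad0\le t\le d.$$

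Any $z$ is reached from its projection onto $Q_{ij}(z^\circ)$ by segments in directions $k\ne i,j$, along which $|\cdot-z^\circ|_1$ grows at unit speed. Integrating the third equation of (1) along this path gives
$$\Delta(t)\le K\eta+\int_0^t3(2b+\Delta)\Delta .$$
As long as $\Delta\le1/d$, Grönwall's inequality gives $\Delta\le K\eta e^{6bd+3}$, which is less than $1/d$. Since $\Delta$ is continuous, this bound holds on all of $[0,d]$.

Define $\Delta_1(t)$ in the same way from the differences $T_i-\tilde T_i$ and $a_{ui}-\tilde a_{ui}$. Starting from the $i$-th axis through $z^\circ$ and using the first two equations of (1), we get
$$\Delta_1(t)\le K\eta+\int_0^t\big[2(b+1/d)\Delta_1+K\Delta\big].$$
Hence $\Delta_1\le Ke^{8bd}\eta\le1$. Integrating $\partial_ig_u=a_{ui}T_i$ and its counterpart from $z^\circ$ finishes the proof. ∎

**Proof of Lemma 2.** Place a grid of mesh at most $h$, with $O(h^{-2})$ nodes, on each square $Q_{ij}(0)$. At each node, record every derivative along the square of order less than $s$, for every coordinate of every $g_u$, rounded to precision $h^s$. There are at most $Kh^{-2}$ entries, each with at most $5(L/h)^s$ possible values. So there are at most $\exp(Kh^{-3})$ records.

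By Taylor's theorem, two families with the same record differ on each square by at most $K(2Lh)^{s-2}$ in $C^2$. This is at most $\delta$, because $s-2\ge s/2$. Apply Lemma 1. ∎

**Proof of Lemma 3.** Drop the index $u$, and let $\omega$ denote any bound of the form $K\delta_1+(Kh)^s$. Let $W\subset S$ be a cube of side $h$, of the same dimension as $S$, that contains $z$. It contains a good point $z'$, with a witness $y'\in Q$.

Let $p$ and $\hat p$ be the Taylor polynomials of degree $s-1$ of $g$ at $z'$ and of $\hat g$ at $y'$. At real points within $K(h+\delta_1)$ of their centers, their errors are at most $\omega$. By (G1), they and their first two derivatives are bounded by $K$ on complex balls of radius $1/K$.

Let $A$ be the pseudoinverse of $D\hat g(y')$, so that $\|A\|\le L$. For $\zeta$ in a sufficiently small complex ball of radius $1/K$ about $z'$, the map
$$y\mapsto y-A\big(\hat p(y)-p(\zeta)\big)$$
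is a $\frac12$-contraction of a fixed complex ball of radius $1/K$ about $y'$. Its fixed point $y(\zeta)$ is holomorphic, is real for real $\zeta$, and satisfies $|y(\zeta)-y'|\le K(|\zeta-z'|+\delta_1)$. The function $f(\zeta)=\hat p(y(\zeta))-p(\zeta)$ is holomorphic and bounded by $K$. By Cauchy's estimates on complex lines through $z'$, it is within $(Kh)^s$ on $W$ of a polynomial $f_s$ of degree less than $s$.

Suppose $\zeta\in W$ is good, with witness $y''$. Then $|y''-y'|\le K(h+\delta_1)$ by (G1), so $|\hat p(y'')-p(\zeta)|\le\omega$. The contraction property gives $|y''-y(\zeta)|\le\omega$. Hence $|f_s(\zeta)|\le\omega$.

By (T2), $|f_s|\ge\frac12\max_W|f_s|$ on some subcube of side $h/(12s^2)$. This subcube contains a good point. So $|f_s|\le\omega$, and therefore $|f|\le\omega$, on all of $W$. The point $y=y(z)$ is within $K(h+\delta_1)\le\frac12$ of $Q$ and satisfies $|\hat g(y)-g(z)|\le\omega$. ∎

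**Proof of Lemma 4.** The first two steps make the argument of [1] quantitative. Put $\tau=\delta_2^{1/4}$ and $\Sigma=\Sigma(z^\circ)$.

*Step 1: aligning the conditions.* Fix $z\in\Sigma$ and any $k$. For one choice of sign in $t=\pm\tau^2$, the point $z+t\mathbf e_k$ lies in a slab. By (G1), $v=y_u(z+t\mathbf e_k)-y_u(z)$ has norm at most $K\tau^2$. Taylor's theorem gives
$$t\,\partial_kg_u(z)=D\hat g_u(y_u(z))\,v+O(K\tau^4).$$
So every $\partial_kg_u(z)$ is within $K\tau^2$ of the range of $\hat\Pi(y_u(z))$. Both tangent spaces have dimension $d$, and $Dg_u$ has least singular value at least $1/L$. Therefore $\|\Pi(z)-\hat\Pi(y_u(z))\|\le K\tau^2$.

By (G3) for $\hat g$, all the points $y_u(z)$ are within $K\tau^2$ of $y(z):=y_0(z)$. Thus
$$|g_u(z)-\hat g_u(y(z))|\le K\tau^2\qquad\text{for all }u\text{ and all }z\in\Sigma.\tag{3}$$

*Step 2: separating the factors.* Fix $i$ and let $\Sigma_i=\bigcup_jQ_{ij}(z^\circ)$. Take $z$ and $z+t\mathbf e_i$ in $\Sigma_i$ with $|t|\le\tau$, and put $v=y(z+t\mathbf e_i)-y(z)$. Then $|v|\le K\tau$. By (3),
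$$t\,a_{ui}T_i=\sum_k\hat a_{uk}v_k\hat T_k+O(K\tau^2),$$
where hatted quantities are evaluated at $y(z)$. Subtract $a_{ui}$ times the equation for $u=0$. This gives
$$\mu_k(z)\,|v_k|\le K\tau^2,\qquad\text{where }\mu_k(z)=\max_u|\hat a_{uk}(y(z))-a_{ui}(z)|.\tag{4}$$

Taking $|t|=\tau$ makes $|v|\ge\tau/K$, so some index $k$ has $\mu_k(z)\le K\tau$. By (G2) for $\hat g$, every other index has $\mu_k(z)\ge1/(2L)$. Each $\mu_k$ changes by at most $K\tau$ when $z$ moves by at most $\tau$, so the distinguished index is constant on the connected set $\Sigma_i$. Different $i$ have different distinguished indices, by (G2) for $g$ at $z^\circ$. Relabel the coordinates of $\hat g$ so that the index of $i$ is $i$.

Now (4) gives $|v_k|\le K\tau^2$ for $k\ne i$. Summing over at most $1+1/\tau$ steps, $y_k$ changes by at most $K\tau$ along any segment of $\Sigma_i$ in direction $i\ne k$. Hence
$$|y_k(z)-Y_k(z_k)|\le K\tau\ \text{ on }\Sigma,\qquad\text{where }Y_k(t)=y_k\big(z^\circ+(t-z_k^\circ)\mathbf e_k\big).$$

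*Step 3: smoothing.* Let $c(t)$ be the $k$-th coordinate curve of $g_0$ through $z^\circ$, and $\hat c(r)$ the $k$-th coordinate curve of $\hat g_0$ through $y(z^\circ)$. We have shown that $|c(t)-\hat c(Y_k(t))|\le K\tau$. Every minimizer of $r\mapsto|c(t)-\hat c(r)|^2$ therefore lies within $K\tau$ of $Y_k(t)$. On that interval the second derivative is at least $L^{-2}$, so the minimizer $H_k(t)$ is unique.

It solves $\langle\hat c(H_k)-c(t),\hat c'(H_k)\rangle=0$, and the implicit function theorem gives $\|H_k\|_{C^3}\le K$. Thus $\hat g_u\circ H-g_u$ is at most $K\tau$ on $\Sigma$ and has $C^3$ norm at most $K$. By (T1), its $C^2$ norm on each square is at most $K\tau^{1/3}=K\delta_2^{1/12}$. Since $|T_k|\ge1/L$, this also shows that $H_k'$ never vanishes. ∎

### C.3 Proofs of Theorem 1 and Corollary 1

Let $\delta=\Lambda^{-12}/K_2$ and $h=\delta^{2/s}/K_1$. Here $K_1$ dominates the constants of Lemmas 2 and 3, and $K_2$ is a sufficiently large quantity of type $K$. We take $K_0\geq K_2$, so $\sigma\le\delta$.

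Fix a representative $\bar g$ of each part in Lemma 2, and let $\delta_0=Ke^{8bd}\delta$ be the bound on the diameters. For each representative and each $u$, consider
$$\{z\in Q:\operatorname{dist}(g_u(z),\bar g_u(Q))>2\sigma+\delta_0\}.$$
A set of $P_u$-mass above $\mu$ is missed by all $n$ draws with probability at most $e^{-n\mu}$. By a union bound, with probability at least $1-\beta$, each of these sets that is missed has mass at most
$$\mu=Kh^{-3}\log(e/\beta)/n.$$
This event depends only on the latent draws. Assume that it holds.

Let $\hat g$ fit the data. Every $g_u(z_{u,t})$ is within $2\sigma$ of $\hat g_u(Q)$, so the sets belonging to the representative of $\hat g$ are missed. With $\delta_1=2\sigma+2\delta_0$, it follows that
$$B_u=\{z\in Q:\operatorname{dist}(g_u(z),\hat g_u(Q))>\delta_1\}$$
satisfies $P_u(B_u)\le\mu$. Sum Assumption 2 over $u,i,j,k$. Some $z^\circ$ then satisfies
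$$\sum_{u,i,j,k}\mathrm{vol}\big(B_u\cap S_{ijk}(z^\circ)\big)\le(m+1)d^3\mu/\rho.$$
The right side is below $(h/(12s^2))^3$ once $n\ge Kh^{-6}\log(e/\beta)$. Since $h^{-6}\le K\Lambda^{144/s}$, this is the assumed sample size.

Lemma 3 now supplies the hypothesis of Lemma 4 with $\delta_2=Ke^{8bd}\delta$. Lemma 4 supplies $H$, and $\tilde g=\hat g\circ H$ satisfies the hypotheses of Proposition 1. By Lemma 1,
$$\sup_Q|\tilde g_u-g_u|\le Ke^{8bd}\big(e^{8bd}\delta\big)^{1/12}\le KK_2^{-1/12}\,\varepsilon .$$
The constants in the lemmas do not depend on $K_2$. A sufficiently large $K_2$ therefore ensures both their smallness hypotheses and (2). This proves Theorem 1.

For Corollary 1(a), note that $\mathcal G^\infty(B)\subset\mathcal G(s,Bs^2,4B^4)$ for every $s\geq4$. Indeed, $(|\alpha|!)^2\le s^{2|\alpha|}$ for $|\alpha|\le s$, and $|\gamma_{ij}|\le B|\partial_i\partial_jg_0|\le4B^4$. Thus $\log\Lambda=36B^4d+\log(1/\varepsilon)$ does not depend on $s$. Take $s=4+\lceil\log\Lambda\rceil$, so that $\Lambda^{144/s}\le e^{144}$. In part (b), $\Lambda=\mathrm{poly}(d)/\varepsilon$. ∎

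### C.4 Proof of Theorem 2(i)

The loss is bounded, so we may assume that $n$ is large and $\sigma$ is small. Assumption 2 holds with $\nu$ uniform and $\rho=1/L$. Apply Theorem 1 with $\beta=1/n$ and a small constant accuracy $\varepsilon_0$, to be fixed later. Each fitting $\hat g$ then has a map $H^0$ that satisfies (2) and the bounds of Lemma 4. Relabel so that its permutation is the identity. By (T1), $\hat g\circ H^0-g$ is also small in $C^1$.

**Step 1: choice of coordinates.** By the implicit function theorem, the equation
$$\Pi(z)\big(\hat g_0(r)-g_0(z)\big)=0$$
has a unique solution $r(z)$ near $H^0(z)$, and $|r-H^0|\lesssim\varepsilon_0$. Since $\Pi$ is $C^s$, we have $\|r\|_{C^s}\lesssim1$. Let $H_k(z_k)$ be the average of $r_k$ over the other coordinates. Define
$$\tilde g=\hat g\circ H,\qquad e_u=\tilde g_u-g_u,\qquad E=(e_0,\dots,e_m,\ \hat\Pi\circ H-\Pi),\qquad q=\|e\|_{C^3}^2.$$
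Then $\|e\|_\infty\lesssim\varepsilon_0$ and $\|E\|_{C^s}\lesssim1$. So $e$ is small in $C^1$, the map $H$ is componentwise, and $\|E\|_\infty\to0$ as $\varepsilon_0\to0$. We may assume $E\not\equiv0$. By (T1),
$$q\lesssim\|E\|_\infty^{2-6/s}.\tag{5}$$

Decompose the error uniquely as
$$e_u=N_u+\sum_k(a_{uk}\varphi_k+\theta_{uk})T_k,\qquad\Pi N_u=0,\quad\theta_{0k}=0,$$
and write $N=(N_u)_u$. Expand $\Pi e_0=\Pi(\hat g_0(H)-\hat g_0(r))$ about $H$. This gives first $|H-r|\lesssim|e_0|$, and then $\varphi_k=(H_k-r_k)/H_k'(z_k)+O(q)$. By the definition of $H_k$,
$$\text{the average of }\varphi_k\text{ over the coordinates other than }z_k\text{ is }O(q).\tag{6}$$

**Step 2: linearized equations.** Both families have shared directions, so
$$\partial_ie_u-a_{ui}\partial_ie_0=(\tilde a_{ui}-a_{ui})(T_i+\partial_ie_0).$$
This implies $\|\tilde a_{ui}-a_{ui}\|_{C^2}\lesssim\|e\|_{C^3}$. Hence $R_{ui}=(\tilde a_{ui}-a_{ui})\partial_ie_0$ has $\|R_{ui}\|_{C^2}\lesssim q$. Substitute the decomposition of $e_u$, and use $\partial_i\partial_kg_u-a_{ui}\partial_iT_k=(\partial_ka_{ui})T_i$. We obtain
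$$\partial_iN_u-a_{ui}\partial_iN_0+\partial_i\Big(\sum_k\theta_{uk}T_k\Big)+\sum_k(a_{uk}-a_{ui})(\partial_i\varphi_k)T_k\in R_{ui}+\mathbb RT_i.\tag{7}$$

Write $\partial_J=\prod_{j\in J}\partial_j$. For an index set $I$, let $\mathcal L_I$ consist of the expressions
$$\sum_{J\subseteq I}A_J\,\partial_JN+\text{residual}.$$
Here the coefficients are smooth functions of derivatives of $g$, and the residual is linear in the $R_{ui}$ and their derivatives. Below, (7) is differentiated at most twice in total. So all coefficients involve at most four derivatives of $g$, and all residuals are $O(q)$.

We may *divide by gain differences*: if $(a_{ui}-a_{uj})f$ lies in a sum of these spaces for every $u$, then so does $f$. To see this, multiply by $(a_{ui}-a_{uj})/\sum_v(a_{vi}-a_{vj})^2$ and sum over $u$. The denominator is at least $L^{-2}$.

Let $\kappa_i=(I-\Pi)\partial_iT_i$. By (1), $(\partial_i\Pi)T_k=(I-\Pi)\partial_iT_k$ equals $\kappa_i$ for $k=i$ and vanishes otherwise. Since $\|(\partial_i\Pi)\Pi\|=\|\partial_i\Pi\|\ge1/L$ by (G3), we get $|\kappa_i|\ge L^{-2}$. Also $\Pi\,\partial_iN_u=-(\partial_i\Pi)N_u$. The normal part of (7) therefore gives
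$$\partial_iN_u-a_{ui}\partial_iN_0+\theta_{ui}\kappa_i\in\mathcal L_\emptyset,\qquad\text{and hence}\quad\theta_{ui}\in\mathcal L_i.\tag{8}$$
For $k\ne i$, the coefficient of $T_k$ in (7) involves no $\theta_{ul}$ with $l\ne i,k$, again by (1). It gives
$$\partial_i\theta_{uk}+(a_{uk}-a_{ui})\partial_i\varphi_k\in\mathcal L_i+\mathcal L_k.\tag{9}$$
Dividing by gain differences and using the product rule,
$$\partial_i\varphi_k=\partial_iw+w'\quad\text{with }w\in\mathcal L_k,\ w'\in\mathcal L_i+\mathcal L_k.\tag{10}$$

Now take distinct $i,j,k$, and let $\equiv$ denote equality modulo $\mathcal L_{ij}+\mathcal L_{ik}+\mathcal L_{jk}$. Differentiating (9) in $z_j$ and using (10) gives
$$\partial_i\partial_j\theta_{uk}+(a_{uk}-a_{ui})\partial_i\partial_j\varphi_k\equiv0.$$
Exchange $i$ and $j$, subtract, and divide by gain differences. This gives $\partial_i\partial_j\varphi_k\equiv0$, and then $\partial_i\partial_j\theta_{uk}\equiv0$.

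Next apply $\partial_i\partial_j$ to (8), written with index $k$. This gives $\partial_i\partial_j\partial_kN_u\equiv a_{uk}\,\partial_i\partial_j\partial_kN_0$. By symmetry the same holds with $a_{ui}$ in place of $a_{uk}$. Subtracting and dividing once more gives $\partial_i\partial_j\partial_kN_0\equiv0$, and so $\partial_i\partial_j\partial_kN\equiv0$. The product rule puts this in the form
$$\partial_i\partial_j\partial_kN=\sum_{J\subsetneq\{i,j,k\}}\partial_J(A_JN)+O(q).\tag{11}$$
The new coefficients involve at most six derivatives of $g$, so they are bounded.

**Step 3: the normal part controls the error.** On a cube of side $\tau$, let $\mathsf E_i$ denote averaging in $z_i$. Then $I-\mathsf E_i=\mathsf K_i\partial_i$ for an integral operator $\mathsf K_i$ in $z_i$ that satisfies $|\mathsf K_if|\le\tau\mathsf E_i|f|$.

Let $p\in\{2,\infty\}$, and first use these operators on $Q$. Equation (10) bounds $\|(I-\mathsf E_i)\varphi_k\|_p$ by a multiple of $\|N\|_{W^{1,p}}+q$ for each $i\ne k$. With (6), the same bound holds for $\varphi_k$. By (8) it holds for $\theta$, and hence for $e$. We also have the identity
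$$\partial_iN_u+(\partial_i\Pi)e_u=(I-\Pi)\partial_i\tilde g_u=(\hat\Pi\circ H-\Pi)\partial_i\tilde g_u.$$
The vectors $\partial_i\tilde g_0$ form a well-conditioned basis of the range of $\hat\Pi\circ H$, so this identity bounds $\hat\Pi\circ H-\Pi$ too. Read in the other direction, it bounds $DN$ by $E$, and $D^2N$ by $E$ and $DE$. With (T1),
$$\|E\|_p\lesssim\|N\|_{W^{1,p}}+q,\qquad\|N\|_{W^{1,p}}\lesssim\|E\|_p,\qquad\|N\|_{W^{2,p}}\lesssim\|E\|_p^{1-1/s}.\tag{12}$$

Whenever $q$ can be dropped from the first inequality, $\|N\|^2_{W^{1,p}}\lesssim\|N\|_p\|N\|_{W^{2,p}}$ yields
$$\|E\|_p^{1+1/s}\lesssim\|N\|_p.\tag{13}$$
By (5), this is the case for $p=\infty$. The next step establishes it for $p=2$.

**Step 4: the normal part is locally pairwise.** Partition $Q$ into cubes $W$ of side $\tau$, a small constant that is chosen before $\varepsilon_0$. On each $W$ define the ANOVA projections
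$$\Delta_J=\prod_{i\in J}(I-\mathsf E_i)\prod_{i\notin J}\mathsf E_i,\qquad V=\sum_{|J|\le2}\Delta_J.$$
For $|J|\ge3$, pick distinct $i,j,k\in J$ and write the corresponding factors of $\Delta_J$ as $\mathsf K_i\mathsf K_j\mathsf K_k\partial_i\partial_j\partial_k$. Insert (11). Each derivative combines with its $\mathsf K$ to give $I-\mathsf E$, and at least one $\mathsf K$ remains in every term. Therefore, pointwise on $W$,
$$|N-VN|\le C\tau\prod_{l=1}^d(I+\mathsf E_l)\,|N|+Cq,\tag{14}$$
with $C$ independent of $\tau$.

Take a cube on which $|N|$ attains its maximum. By (5) and (13), $q=o(\|N\|_\infty)$ as $\varepsilon_0\to0$. For small $\tau$, (14) then shows that some $f=\Delta_JN$ with $|J|\le2$ has $\|f\|_\infty\gtrsim\|N\|_\infty$. This function depends on at most two variables, and its Lipschitz constant is $\lesssim\|E\|_\infty$. So $|f|\gtrsim\|N\|_\infty$ on a square in those variables of side $\gtrsim\|N\|_\infty/\|E\|_\infty$. Consequently
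$$\|N\|_2\gtrsim\|f\|_{L^2(W)}\gtrsim\|N\|_\infty^2/\|E\|_\infty\gtrsim\|E\|_\infty^{1+2/s}.$$
Since $s\ge9$, we have $2-6/s>1+2/s$. Thus (5) gives
$$q=o(\|N\|_2)\quad\text{as }\varepsilon_0\to0,\tag{15}$$
and (13) holds for $p=2$.

**Step 5: sampling.** At a sample point $z=z_{u,t}$, some $y$ satisfies $|\hat g_u(y)-g_u(z)|\le2\sigma$. Then $|y-H(z)|\lesssim\sigma+|e_u(z)|$. Expand $\hat g_u(y)$ about $H(z)$ and apply $I-\Pi$. Since $\|\hat\Pi\circ H-\Pi\|\lesssim|De|$, this gives
$$|N_u(z_{u,t})|\lesssim\sigma+q.\tag{16}$$

Work on one cube $W$, and let $\|\cdot\|_W$ be the $L^2$ norm for normalized volume. Divide each side into equal intervals of length $h\asymp C_0\sqrt{\log n/n}$. Let $\mathcal S$ be the span of the step functions on this grid that depend on at most two coordinates. Then $\dim\mathcal S\lesssim h^{-2}$.

Each $f\in\mathcal S$ is the sum of its orthogonal components $\Delta_Jf$ with $|J|\le2$, and these are again such step functions. Hence $\|f\|_\infty\lesssim h^{-1}\|f\|_W$. Define
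$$\|f\|_u^2=\frac1{n\tau^d}\sum_{t:\,z_{u,t}\in W}|f(z_{u,t})|^2.$$
Its expectation lies between $\|f\|_W^2/L$ and $L\|f\|_W^2$. Apply (T3) in a basis of $\mathcal S$ that is orthonormal for this expectation. For large $C_0$, with probability at least $1-1/n$,
$$\tfrac1{2L}\|f\|_W^2\le\|f\|_u^2\le2L\|f\|_W^2\qquad\text{for all }W,\ u\text{ and }f\in\mathcal S.\tag{17}$$

Functions outside $\mathcal S$ could be unusually large at the sample points. To control them, introduce the envelope norm
$$\|f\|_*=\inf\{\|w\|_W:w\in\mathcal S,\ |f|\le w\text{ on }W\}.$$
It has three properties, with constants independent of $\tau$ and $h$.

- It dominates $\|f\|_W$, and by (17) it dominates a multiple of each $\|f\|_u$.
- If the coordinates of $f$ lie in $\mathcal S$, then $\|f\|_*\lesssim\|f\|_W$. Take $w=\sum_{|J|\le2}|\Delta_Jf|$.
- It is not increased by $\mathsf E_l$, which is a positive $L^2$ contraction that preserves $\mathcal S$.

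Let $\bar N$ be obtained from $VN$ by averaging each component $\Delta_JN$ over the grid cells. Apply (T4) to these components, and (14) to $N-VN$. This gives
$$\|N-\bar N\|_*\le C\big(\tau\|N\|_*+q+h\|DN\|_W+h^2\|D^2N\|_W\big).$$
By (16) and (17),
$$\|\bar N\|_*\le C\sum_u\|\bar N_u\|_u\le C\big(\sigma+q+\|N-\bar N\|_*\big).$$
These constants do not depend on $\tau$, so for small $\tau$ the term $\tau\|N\|_*$ can be absorbed. Square the resulting bound on $\|N\|_W$, average over the cubes, and absorb $q$ using (15). We obtain
$$\|N\|_2\lesssim\sigma+h\|DN\|_2+h^2\|D^2N\|_2.$$

With $X=\|E\|_2$, equations (12) and (13) turn this into
$$X^{1+1/s}\lesssim\sigma+hX+h^2X^{1-1/s}.$$
Whichever term on the right is largest, $X\lesssim\sigma^{s/(s+1)}+h^s$. Finally, $\mathrm{err}(\hat g,g)\le X$. ∎

### C.5 Proofs of Theorem 2(ii) and Proposition 2

**A family containing an arbitrary bivariate function.** Put $\lambda_{0i}=1$, and $(\lambda_{u1},\dots,\lambda_{ud})=(2,1,3,4,\dots,d)$ for $u\ge1$. For a function $F(z_1,z_2)$, define a family with values in $(\mathbb R^2)^d\subset\mathbb R^D$ by
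$$g_u^F(z)=\big(\lambda_{ui}z_i,\ \lambda_{ui}z_i^2/2\big)_{i=1}^d+\big(\partial_1F,\ z_1\partial_1F-F,\ 0,\dots,0\big).$$
Then $\partial_1g_u^F=(\lambda_{u1}+\partial_1^2F)(1,z_1,0,\dots,0)$. The derivative $\partial_2g^F_u$ does not depend on $u$. For $i\ge3$, $\partial_ig_u^F$ equals $\lambda_{ui}(1,z_i)$ in block $i$.

The tangent space is spanned by $(0,-\partial_2F,1,z_2,0,\dots,0)$ and by the vectors $(1,z_i)$ in the blocks $i\ne2$. For $F=0$, conditions (G1)–(G3) hold once $L$ is large. The displayed formulas then show that $g^F\in\mathcal G^*$ whenever $\|F\|_{C^{s+1}}\le c_0$ for a small constant $c_0$.

**Separation.** We claim that, for two such functions $F,F'$ and any $\hat g$ satisfying Assumption 1,
$$\|\partial_1F-\partial_1F'\|_2\lesssim\mathrm{err}(\hat g,g^F)+\mathrm{err}(\hat g,g^{F'}).\tag{18}$$
Stack the conditions into $G=(g_0,\dots,g_m)$. A single linear map $A$ satisfies $AG^F(z)=z$ for all $F$. It reads $z_1$ from the first coordinate of $g_1-g_0$, and the other $z_i$ from $g_0$.

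Fix a small constant $\delta$, and take $c_0$ so small that $|G^F-G^{F'}|\le\delta$. We may assume that the right side of (18) is small. The function $\operatorname{dist}(G^F(z),\hat G(Q^+))$ is Lipschitz and small in $L^2(Q)$, so it is at most $\delta$ on $Q$.

Suppose $|\hat G(y)-G^F(z)|\le\delta$ and $|\hat G(y')-G^{F'}(z)|\le\delta$. The difference-quotient argument in Step 1 of the proof of Lemma 4 shows that the ranges of $D\hat G(y)$ and $DG^F(z)$ are $O(\sqrt\delta)$ apart. So $A$ is bounded below on the former. Since $|y-y'|\lesssim\delta$, Taylor's theorem gives
$$|\hat G(y)-\hat G(y')|\lesssim|A\hat G(y)-A\hat G(y')|.$$
Because $AG^F(z)=AG^{F'}(z)$, it follows that
$$|G^F(z)-G^{F'}(z)|\lesssim|\hat G(y)-G^F(z)|+|\hat G(y')-G^{F'}(z)|.$$
This is trivially true if either term on the right exceeds $\delta$. Put $y=H(z)$ and $y'=H'(z)$ for arbitrary componentwise $H,H'$, and take $L^2$ norms. This proves (18).

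**Proof of Theorem 2(ii).** It suffices to prove the two terms separately. Divide $[0,1]^2$ into squares of side $h=1/k$, with lower corners $w$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)^2$. For signs $\xi_w$ and a small $c$, put
$$F_\xi=ch^{s+1}\sum_w\xi_w\,\psi\big((\cdot-w)/h\big),$$
so that $\|F_\xi\|_{C^{s+1}}\le c_0$.

For the sampling term, use uniform latents, no noise, independent uniform signs, and $k=\lceil\sqrt{2(m+1)n}\rceil$. At least half of the squares contain the first two coordinates of no latent draw. Let $\xi'$ be $\xi$ with the signs of these squares reversed. Replacing $\xi$ by $\xi'$ changes neither the data nor the joint law of signs and latents. Moreover $\|\partial_1F_\xi-\partial_1F_{\xi'}\|_2\gtrsim h^s$. By (18), at least one of the two errors is $\gtrsim n^{-s/2}$. The two errors have the same law, so each is this large with probability at least $1/2$. The same is then true for some fixed $\xi$.

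For the noise term, let $\sigma>0$, take $k=\lceil\sigma^{-1/(s+1)}\rceil$, and let $F$ have all signs positive. The map $z\mapsto z'=z+(\partial_1F/\lambda_{u1})\mathbf e_1$ is a diffeomorphism of $Q$ with Jacobian in $[\frac12,2]$. Direct calculation gives
$$|g^F_u(z)-g^0_u(z')|=\big|F+(\partial_1F)^2/(2\lambda_{u1})\big|\le\sigma.$$
So noiseless data from $g^F$ with uniform latents are also admissible noisy data from $g^0$. By (18), on one of these two instances the error is $\gtrsim h^s\asymp\sigma^{s/(s+1)}$ with probability at least $1/2$. ∎

**Proof of Proposition 2.** For (a), compare $g^0$ with $g^F$ for a small nonzero $F$ with compact support in $O$, and apply (18).

For (b), consider the $2^d$ open subcubes of $Q$ of side $1/2$, indexed by $v\in\{0,1\}^d$. One of them has total mass at most $(m+1)2^{-d}$ under $\sum_uP_u$. Fix a bump function $\chi$ supported in $(0,1)$, with $\max|\chi|=1$ and $|\chi^{(k)}|\le C^k(k!)^2$. Put
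$$\Phi(z)=z+\eta\,\mathbf e_1\prod_i\chi(2z_i-v_i),\qquad\eta=c'/d,$$
where $c'$ is so small that $\Phi-\mathrm{id}$ is $\frac12$-Lipschitz. Let $f(z)=(z_i,z_i^2/2)_i$. The two families $g_u\equiv f$ and $g_u'\equiv f\circ\Phi$ belong to the enlarged class with $B=Cd$. If $n\le2^{d-1}/(m+1)$, then with probability at least $1/2$ no latent draw falls in the subcube, and the two data sets coincide.

Suppose one $\hat g$ satisfies (2) for both families, with maps $H$ and $H'$. The families agree on the coordinate axes through $0$, so $|H-H'|\le2B\varepsilon$ there. Since $H-H'$ is a sum of univariate functions, $|H-H'|\le4dB\varepsilon$ on $Q$. The map $\hat g_0$ is $\sqrt dB^2$-Lipschitz, so
$$\eta\le\sup_Q|f-f\circ\Phi|\le(2+4d^{3/2}B^3)\varepsilon.$$
This is false for $\varepsilon=cd^{-6}$ with $c$ small. The estimator therefore fails with probability at least $1/4$ on one of the two families. ∎

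### C.6 Construction for Example 1

Let $\omega=Cd^4$ with $C$ large, and put
$$w(t)=-2\pi\sin(\pi t)\cos(\omega t),\qquad\lambda_{0i}=100d,\qquad\lambda_{1i}=100di.$$
For each $u$, start from $y_{d+1}=1$. For $i=d,\dots,1$, define $y_i\in\mathbb R$ and $v_i\in\mathbb R^2$ by
$$(y_i-y_{i+1},\ v_i)=\int_0^{z_i}\big(\lambda_{ui}+w(t)\,y_{i+1}\big)\,(\cos\omega t,\ 1,\ t)\,dt.$$
Set $g_u=(y_1,v_1,\dots,v_d)$. Integration gives
$$y_i=\big(\cos\pi z_i+O(1/\omega)\big)y_{i+1}+O(d^2/\omega).$$
So $y_i$ is within $0.01$ of $\prod_{j\ge i}\cos\pi z_j$. The same recursion bounds $g_u$ by $\mathrm{poly}(d)$ on complex polydiscs of radius $1/\omega$ about points of $Q^+$. Cauchy's estimates then give the required derivative bounds.

The outputs $y_1,v_1,\dots,v_{i-1}$ are affine in $y_i$, with slopes that do not depend on $u$. The slope of $y_1$ is $O(1)$, and the slopes of the $v_j$ are $O(1/\omega)$. Hence
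$$\partial_ig_u=\big(\lambda_{ui}+w(z_i)y_{i+1}\big)X_i,$$
with $X_i$ independent of $u$. Since $|w\,y_{i+1}|\le7$, the gain $a_{1i}$ is within $1/4$ of $i$. This proves (G2).

Let $S$ and $S'$ select the first and second entries of the blocks $v_j$. Put $X=(X_1,\dots,X_d)$, $U=SX$ and $U'=S'X$. Both $U$ and $U'$ are upper triangular, with off-diagonal entries $O(1/\omega)$. Their diagonals are $(1,\dots,1)$ and $z$. The Jacobian of $Sg_u$ therefore has symmetric part at least $I$, which gives the lower bound in (G1).

Finally, $z$ is the diagonal of
$$U'U^{-1}=S'\Pi S^\top(S\Pi S^\top)^{-1},$$
and $\|(S\Pi S^\top)^{-1}\|\le\|X\|^2\|U^{-1}\|^2\le\mathrm{poly}(d)$. So $z$ is a $\mathrm{poly}(d)$-Lipschitz function of $\Pi(z)$, which is (G3). ∎
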